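\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Least Divergence of Distribution Matchers for Nearly Memoryless Stationary Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q$ be a positive, non-uniform distribution on a finite alphabet. Optimal block distribution matchers for the memoryless target $Q^n$ have divergence $\frac12\ln n+O(1)$. We determine how much of this bound survives for stationary targets in which the log-odds of each letter, given all other letters, are within $\eps$ of those of $Q$. For fixed $0<\eps<\ln(q_{\max}/q_{\min})$, the least divergence over such targets is $\frac32\ln\ln n+O(1)$, and a single mixing target attains $(\frac32+o(1))\ln\ln n$. The lower bound $\frac12\ln n-O(1)$ holds for the whole class exactly when $\eps=O(n^{-1/2})$.
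\end{abstract}

\section{Introduction}

A block distribution matcher (DM) maps a uniform message one-to-one to a string of length $n$ that should resemble the output of a target source. DMs are used for shaping~\cite{pas} and have been studied for stealth~\cite{ild}. Kramer~\cite{kramer}, extending the binary result of Schulte and Geiger~\cite{sg}, showed that the least divergence from a non-uniform memoryless target $Q^n$ on a finite alphabet grows as $\frac12\ln n$. Diedolo and Kramer~\cite{dk} carried this law over to targets with memory that are invertible functions of a memoryless block.

We ask how far the converse can be strengthened to cover targets that are only nearly memoryless. Let $Q$ be positive and non-uniform. Consider all stationary targets in which the log-odds of each letter, given all other letters, differ from those of $Q$ by at most $\eps$. We prove that the least divergence over these targets and over all DMs is
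\begin{align}
\frac12\ln\frac{n}{1+n\eps^2}+\frac32\ln\ln(e+n\eps^2)+O(1)
\label{eq:intro}
\end{align}
uniformly in $n$ and $0\le\eps\le\eps_0$, for any fixed $\eps_0<\ln(q_{\max}/q_{\min})$. The case $\eps=0$ is the scaling law of~\cite{kramer}. For fixed $\eps>0$ in this range the divergence must still grow, but the best possible lower bound is $\frac32\ln\ln n$. This lower bound also holds for every stationary Gibbs target with positive, continuous conditional probabilities, except the uniform one. Our constants are large and not optimized.

The main tool is an anti-concentration theorem for self-information. Two of the ideas we use appear in work on differentially private counting. The binary tree mechanism~\cite{dnpr,css} divides a tolerance $\eps$ among $\log n$ scales, as does our example. Bairaktari, Dahl, and Larsen~\cite{bdl} and Harrison and Leeman~\cite{hl} prove that this mechanism is order-optimal by planting a change and locating it with a tree search (see also~\cite{ghazi}), and our converse has this outline. Their theorems bound the maximum or mean squared error of noisy prefix sums. A DM converse needs more: one must bound the probability of every unit interval, and do so for a function of the string that is not a sum. Likewise, the example cannot simply add noise, since any change to the target also changes the self-information that is to be controlled.

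Sec.~\ref{sec:prelim} defines the targets and states three lemmas. Sec.~\ref{sec:bounds} gives the anti-concentration theorem and the example. Sec.~\ref{sec:dm} derives \eqref{eq:intro} and the results for individual targets. Appendixes~\ref{app:oneshot}--\ref{app:example} contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}

Logarithms are natural. The alphabet $\set A$ has $L$ letters, and $Q$ is a probability mass function (pmf) on $\set A$ with entropy $H(Q)$ and extreme values $q_{\max}>q_{\min}>0$. We set $\Gamma=\ln(q_{\max}/q_{\min})$ and fix $0<\eps_0<\Gamma$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $Q$ and $\eps_0$ and may change from line to line.

Let $T$ be a positive pmf on a finite set, with self-information $\imath_T(x)=-\ln T(x)$. A DM with codebook $\set S$ has the uniform output pmf $U_{\set S}$. Define
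\begin{align*}
D^*(T)=\min_{\set S\ne\emptyset}D(U_{\set S}\Vert T),\qquad
\rho(T)=\max_y\,T(y\le\imath_T\le y+1).
\end{align*}
For pmfs $T,P$ and $\lambda>0$ we have
\begin{align}
T\ge\lambda P\quad\Longrightarrow\quad D^*(T)\le D^*(P)+\ln(1/\lambda).
\label{eq:dominate}
\end{align}

We use the following form of the Azuma--Hoeffding inequality~\cite{hoeffding,azuma}. If each of $\ell$ successive events has conditional probability at least $q$ given the past, then fewer than $(q-\tau)\ell$ of them occur with probability at most $e^{-\tau^2\ell/2}$. Taking complements gives the corresponding upper tail bound.

\subsection{Nearly Memoryless Targets}

A positive pmf $T$ on $\set A^n$ is \emph{$\eps$-close} to $Q$ if
\begin{align}
\left|\ln\frac{T(x)}{T(x')}-\ln\frac{Q(x_i)}{Q(x_i')}\right|\le\eps
\label{eq:close}
\end{align}
whenever $x$ and $x'$ differ only in position $i$. This is a biased version of the strong Santha--Vazirani condition~\cite{rvw}. It is equivalent to the linear inequalities $T(x)Q(x_i')\le e^{\eps}T(x')Q(x_i)$, and it is preserved by marginals, products, and mixtures. Summing these inequalities for the marginal of $X_1,\dots,X_i$ gives
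\begin{align}
e^{-\eps}Q(x_i)\le\Pr[X_i=x_i\mid X_1,\dots,X_{i-1}]\le e^{\eps}Q(x_i).
\label{eq:past}
\end{align}

Fix letters $a,b$ with $Q(a)=q_{\max}$ and $Q(b)=q_{\min}$. A \emph{flip} changes one $a$ to $b$. If $T$ is $\eps$-close with $\eps\le\eps_0$, then a flip increases $\imath_T$ by at least $\delta=\Gamma-\eps_0>0$ and at most $\Gamma+\eps$.

For a stationary process $T$, let $T_n$ be the pmf of $n$ consecutive letters. Let $\set T_\eps$ be the set of stationary processes for which every $T_n$ is $\eps$-close to $Q$. We study
\begin{align*}
D_n(\eps)=\inf_{T\in\set T_\eps}D^*(T_n).
\end{align*}
The only member of $\set T_0$ is the memoryless process, so $D_n(0)=D^*(Q^n)$.

\subsection{Three Lemmas}

The first lemma is a routine use of information-spectrum slicing~\cite{han}. The second uses random chains, as in Lubell's proof of Sperner's theorem~\cite{lubell}. Their proofs are in Appendixes~\ref{app:oneshot} and~\ref{app:smooth}.

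\begin{lemma}\label{lem:oneshot}
Every positive pmf $T$ on a finite set satisfies
\begin{align*}
-\ln\rho(T)-3\le D^*(T)\le-\ln\rho(T)+1.
\end{align*}
If $\E_T|\imath_T-\mu|\le w$ for some $\mu$, then $D^*(T)\le\ln(1+w)+4$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
There is a constant $C_0=C_0(Q,\eps_0)$ with the following property. Let $T$ on $\set A^n$ be $\eps$-close to $Q$ with $\eps\le\eps_0$, and let $\gamma=\max\{\eps,n^{-1/2}\}$. Then for all $y$
\begin{align*}
T(y\le\imath_T\le y+1)\le C\gamma\;T\big(|\imath_T-y|\le C_0/\gamma\big)+e^{-cn}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:ratio}
If positive pmfs satisfy $P\le BP'$, then $\E_P|\imath_P-\imath_{P'}|\le\ln B+1$.
\end{lemma}
\begin{proof}
The positive part of $\ln(P/P')$ is at most $\ln B$. The negative part is at most $P'/P$, which has mean $1$ under $P$.
\end{proof}

\section{Bounds for Self-Information}\label{sec:bounds}

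\subsection{Anti-Concentration for Sliding Windows}

By Lemma~\ref{lem:oneshot}, a converse amounts to showing that the self-information does not concentrate. Suppose it did, and slide a window of length $n$ along a stationary string. Flips made at one location raise the self-information of the windows that contain this location and leave later windows unchanged. Concentration would make the location visible, although the flips change the pmf of the string by only a limited factor. The next theorem makes this precise and is proved in Appendix~\ref{app:tree}.

\begin{theorem}\label{thm:tree}
Let $K=512$ and $m=K^J$, where $J$ and $k$ are positive integers, and let $w>0$. Let $X$ be a random variable on a finite set, and let $Y_1,\dots,Y_m$ be real functions on that set. Suppose that for each $s\in\{1,\dots,m\}$ there are an event $\set G_s$ with $\Pr[\set G_s]\ge1-\alpha$ and random variables $X^{s,0}=X,X^{s,1},\dots,X^{s,k}$ such that, for $1\le r\le k$:
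\begin{enumerate}
\item[(i)] on $\set G_s$ we have $Y_t(X^{s,r})=Y_t(X)$ for $t>s$, and $Y_t(X^{s,r})>Y_t(X^{s,r-1})+w$ for $t<s$;
\item[(ii)] $\Pr[\set G_s,\,X^{s,r}=x]\le B\Pr[X=x]$ for all $x$.
\end{enumerate}
Then, with absolute constants $c$ and $C$, we have for all $y$
\begin{align}
\frac1m\sum_{t=1}^m\Pr[y\le Y_t(X)\le y+w]\le\frac{C}{k\sqrt J}+e^{-cJ}+2\alpha+2kB\,2^{-J}.
\label{eq:tree}
\end{align}
\end{theorem}

We will take $k$ proportional to $J$. The first term then has order $J^{-3/2}$, which explains the coefficient $\frac32$ in \eqref{eq:intro}.

\subsection{Example}\label{sec:example}

Let $0<\eps\le\eps_0$ and $J\ge1$, and put
\begin{align*}
\ell_0=\lceil\eps^{-2}\rceil,\qquad\eta=\frac{\eps}{2\Gamma J}.
\end{align*}
We define pmfs $P_j$ on strings of length $2^j\ell_0$, $j=0,\dots,J$, and write $\imath_j=\imath_{P_j}$. Start with $P_0=Q^{\ell_0}$. For a string with halves $x$ and $x'$, let
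\begin{align}
P_j(xx')=\frac1{Z_j}\,P_{j-1}(x)P_{j-1}(x')\,\exp\big(-\eta\,|\imath_{j-1}(x)+\imath_{j-1}(x')-\mu_j|\big)
\label{eq:recursion}
\end{align}
where $Z_j$ is the normalizing constant and the real number $\mu_j$ is chosen to maximize $Z_j$. Each step thus pulls the self-information weakly toward one value. Appendix~\ref{app:example} shows that this controls all substrings, including those not aligned with the recursion.

\begin{theorem}\label{thm:example}
The pmf $P_J$ is $\eps$-close to $Q$. For $1\le n\le2^J\ell_0$, let $\bar P_{J,n}$ be the pmf of a uniformly positioned substring of length $n$ of a string drawn from $P_J$. Then
\begin{align*}
D^*(\bar P_{J,n})\le\ln\frac{J^{3/2}}{\eps}+C.
\end{align*}
\end{theorem}

\section{Divergence for Nearly Memoryless Targets}\label{sec:dm}

Write $N=n\eps^2$, and let $N_0$ be a sufficiently large constant depending on $Q$ and $\eps_0$.

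\subsection{Small $\eps$}\label{sec:small}

Suppose $\eps\le\eps_0$ and $N\le N_0$. Lemma~\ref{lem:smooth} gives $\rho(T_n)\le C/\sqrt n$ for all $T\in\set T_\eps$. The memoryless target has $\E|\imath_{Q^n}-nH(Q)|\le C\sqrt n$. By Lemma~\ref{lem:oneshot},
\begin{align}
\left|D_n(\eps)-\tfrac12\ln n\right|\le C.
\label{eq:small}
\end{align}

\subsection{Large $\eps$}

If $\eps\ge\Gamma$, then $\set T_\eps$ contains the uniform memoryless process. The codebook $\set A^n$ gives $D_n(\eps)=0$. The restriction $\eps_0<\Gamma$ is therefore necessary.

\subsection{Intermediate $\eps$}\label{sec:mid}

Suppose $\eps\le\eps_0$ and $N>N_0$, and consider any $T\in\set T_\eps$. We apply Theorem~\ref{thm:tree} with $w=2C_0/\eps$. Let $J$ be the largest integer with $m=K^J\le\sqrt N$, and let $\ell=\lfloor n/m\rfloor$. Then $J\ge c\ln N$ and $\eps^2\ell\ge\sqrt N/2$.

Let $X$ have pmf $T_{2n}$. \emph{Segment} $s$ consists of the positions $(s-1)\ell+1,\dots,s\ell$, and \emph{window} $t$ consists of the positions $(t-1)\ell+1,\dots,(t-1)\ell+n$. Let $Y_t$ be $\imath_{T_n}$ evaluated on window $t$. Since $m\ell\le n$, window $t$ contains segment $s$ if $t\le s$ and is disjoint from it if $t>s$. By stationarity, the left-hand side of \eqref{eq:tree} is $T_n(y\le\imath_{T_n}\le y+w)$.

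Let $n_a$ and $n_b$ count the letters $a$ and $b$ in segment $s$, and let $\set G_s$ be the event that
\begin{align*}
n_a\ge e^{-2\eps}q_{\max}\ell\quad\text{and}\quad n_b\le e^{2\eps}q_{\min}\ell.
\end{align*}
By \eqref{eq:past} and the Azuma--Hoeffding inequality we may take $\alpha=2e^{-c\sqrt N}$.

Put $d=\lfloor w/\delta\rfloor+1\le C/\eps$ and $k=\lfloor c_1J\rfloor$, where the constant $c_1$ is so small that $e^{7\eps dk}\le2^{J/2}$. For $p\le dk$ we have $p/(\eps\ell)\le2J/\sqrt N$, which is arbitrarily small if $N_0$ is large. On $\set G_s$ we thus have
\begin{align}
n_a-p\ge e^{-3\eps}q_{\max}\ell,\qquad n_b+p\le e^{3\eps}q_{\min}\ell.
\label{eq:counts}
\end{align}
On $\set G_s$, order the $a$'s of segment $s$ uniformly at random, and obtain $X^{s,r}$ by flipping the first $p=rd$ of them. Otherwise set $X^{s,r}=X$. Condition (i) holds because $d\delta>w$.

For (ii), a flipped string $x$ determines the original counts $n_a,n_b$ and has at most $\binom{n_b+p}{p}$ preimages. Each preimage has probability at most $e^{(\Gamma+\eps)p}T_{2n}(x)$ and is mapped to $x$ with probability $1/\binom{n_a}{p}$. By \eqref{eq:counts},
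\begin{align*}
\frac{\Pr[\set G_s,\,X^{s,r}=x]}{T_{2n}(x)}\le\left(\frac{n_b+p}{n_a-p}\,e^{\Gamma+\eps}\right)^{p}\le e^{7\eps p}\le2^{J/2}.
\end{align*}
Theorem~\ref{thm:tree} with $B=2^{J/2}$ now shows that $\imath_{T_n}$ lies in any given interval of length $2C_0/\eps$ with probability at most $CJ^{-3/2}$. Lemma~\ref{lem:smooth} with $\gamma=\eps$ gives
\begin{align}
\rho(T_n)\le C\eps\,(\ln N)^{-3/2}
\label{eq:rho}
\end{align}
where the term $e^{-cn}$ has been absorbed by using $\eps\ge n^{-1/2}$ and $N\le\Gamma^2n$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $Q$ be a positive, non-uniform pmf on a finite alphabet and let $0<\eps_0<\Gamma$. There is a constant $C=C(Q,\eps_0)$ such that, for all $n\ge1$ and $0\le\eps\le\eps_0$,
\begin{align*}
\left|D_n(\eps)-\frac12\ln\frac{n}{1+n\eps^2}-\frac32\ln\ln(e+n\eps^2)\right|\le C.
\end{align*}
\end{theorem}
\begin{proof}
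For $N\le N_0$ this is \eqref{eq:small}. For $N>N_0$ the claim is that $D_n(\eps)$ is within a constant of $\ln(1/\eps)+\frac32\ln\ln N$. The lower bound follows from \eqref{eq:rho} and Lemma~\ref{lem:oneshot}.

For the upper bound, let $J$ be the least positive integer with $2^J\ell_0\ge2n$, so that $J\le\log_2N+2$. Concatenate independent strings drawn from $P_J$ and shift by a uniform offset. The resulting process $T$ is stationary. It lies in $\set T_\eps$ because its block pmfs are mixtures of products of marginals of $P_J$. A window of length $n$ lies inside one string with probability at least $1/2$, and its position is then uniform. Hence $T_n\ge\frac12\bar P_{J,n}$. Now apply \eqref{eq:dominate} and Theorem~\ref{thm:example}.
\end{proof}

In particular, $D_n(\eps_n)=\frac12\ln n+O(1)$ if and only if $\eps_n=O(n^{-1/2})$. (Values $\eps_n>\eps_0$ are covered because $D_n(\eps)$ is non-increasing in $\eps$.) For $\eps=n^{-\tau}$ with $0<\tau<\frac12$, the least divergence is $\tau\ln n+\frac32\ln\ln n+O(1)$.

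The doubly logarithmic term is due to stationarity. The minimum of $D^*(T)$ over \emph{all} $\eps$-close pmfs on $\set A^n$ is $\frac12\ln\frac{n}{1+n\eps^2}+O(1)$, which is bounded for fixed $\eps>0$. Indeed, the lower bound follows from Lemmas~\ref{lem:oneshot} and~\ref{lem:smooth}. For the upper bound, use $Q^n$ if $N\le1$. Otherwise tilt $Q^n$ once by $\exp(-(\eps/\Gamma)|\imath_{Q^n}-\mu|)$, where $\mu$ maximizes the normalizing constant. The resulting $T$ is $\eps$-close, and the argument in Step~2 of Appendix~\ref{app:example} gives $\E_T|\imath_T-\nu|\le C/\eps$ for some $\nu$.

\subsection{Individual Targets}

The target in the last proof depends on $n$. One target can serve all block lengths at a small extra cost.

\begin{theorem}\label{thm:single}
For every $0<\eps<\Gamma$ there is a mixing process $T\in\set T_\eps$ such that, as $n\to\infty$,
\begin{align*}
\tfrac32\ln\ln n-O(1)\le D^*(T_n)\le\tfrac32\ln\ln n+2\ln\ln\ln n+O(1).
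\end{align*}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} with $\eps_0=\eps$ gives the lower bound. A word of type $0$ is one letter drawn from $Q$, so its length is $M_0=1$. A word of type $i\ge1$ is drawn from the pmf $P_J$ of Sec.~\ref{sec:example} with $J=2^i$, and has length $M_i=2^{2^i}\ell_0$. Concatenate independent words, choosing type $i$ with probability proportional to $1/(M_i(i+1)^2)$.

The current type, word, and position in the word form an irreducible Markov chain. It is positive recurrent because the mean word length is finite, and aperiodic because $M_0=1$. Its stationary version is mixing, and so is the letter process $T$. Conditioning on the types and word boundaries shows that $T\in\set T_\eps$.

A given position lies in a word of type $i$ with probability $6/(\pi^2(i+1)^2)$, and it is then uniform within that word. Take the least $i\ge1$ with $M_i\ge2n$. Then $2^i=O(\ln n)$ and $T_n\ge c\,(i+1)^{-2}\bar P_{2^i,n}$. Apply \eqref{eq:dominate} and Theorem~\ref{thm:example}.
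\end{proof}

The converse also extends to targets that are far from memoryless.

\begin{theorem}\label{thm:general}
Let $T$ be a stationary process on $\set A$. Suppose there are $\kappa\in(0,1]$, $\delta'>0$, and words $u,v$ of the same length $p$ such that, for all $n$:
\begin{enumerate}
\item[(A)] $T_n(x')\ge\kappa\,T_n(x)$ whenever $x$ and $x'$ differ in one position;
\item[(B)] replacing an occurrence of $u$ by $v$ in any string increases $\imath_{T_n}$ by at least $\delta'$.
\end{enumerate}
Then $D^*(T_n)\ge\frac32\ln\ln n-O(1)$, where the constant depends only on $L,\kappa,\delta',p$.
\end{theorem}
\begin{proof}
Constants in this proof depend on $L,\kappa,\delta',p$. By (A), $T_n$ is positive. Let $n$ be large, and let $J$ be the largest integer with $m=K^J\le\sqrt n$. Define $X$, the segments, and $Y_t$ as in Sec.~\ref{sec:mid}, but let each segment consist of $z=\lfloor c_2J\rfloor$ slots of length $p$. Choose the constant $c_2$ so that $\ell=pz$ satisfies $(L/\kappa)^\ell\le2^{J/2}$. For large $n$ we have $m\ell\le n$.

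By (A), each slot equals $u$ with conditional probability at least $\theta=(\kappa/L)^p$ given the past. Let $\set G_s$ be the event that at least $\theta z/2$ slots of segment $s$ equal $u$, so that we may take $\alpha=e^{-cJ}$. Put $w=1$, $d=\lfloor1/\delta'\rfloor+1$, and $k=\lfloor\theta z/(2d)\rfloor\ge cJ$. On $\set G_s$, obtain $X^{s,r}$ by writing $v$ in the first $rd$ such slots. Condition (i) follows from (B). Each string has at most $L^\ell$ preimages, each at most $\kappa^{-\ell}$ times as likely, so (ii) holds with $B=2^{J/2}$. Theorem~\ref{thm:tree} gives $\rho(T_n)\le CJ^{-3/2}$, and Lemma~\ref{lem:oneshot} completes the proof.
\end{proof}

Call a stationary process \emph{Gibbs} if the conditional pmf of $X_0$ given $(X_i)_{i\ne0}$ has a version that is positive and continuous in the product topology.

\begin{corollary}
Every stationary Gibbs process on a finite alphabet, other than the uniform memoryless process, has $D^*(T_n)\ge\frac32\ln\ln n-O(1)$.
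\end{corollary}
\begin{proof}
Uniform bounds on ratios of the conditional probabilities pass to $T_n$ by integrating over the letters outside the block. Compactness thus gives (A). If the conditional pmf were always uniform, then every $T_n$ would be uniform. Hence some conditioning sequence makes one letter strictly more likely than another. By continuity, their ratio is at least some $e^{\delta'}>1$ for all sequences that agree with it on a finite neighborhood of position $0$. Inserting the two letters into this finite context gives $u$ and $v$ for (B).
\end{proof}

We do not claim that the process of Theorem~\ref{thm:single} is Gibbs, and we leave open whether the coefficient $\frac32$ is attained within that class.

\appendices

\section{Proof of Lemma~\ref{lem:oneshot}}\label{app:oneshot}

Write $\rho=\rho(T)$. For a maximizing $y$, the codebook $\set S=\{x:y\le\imath_T(x)\le y+1\}$ has $|\set S|\ge\rho e^y$. Hence $D(U_{\set S}\Vert T)\le y+1-\ln|\set S|\le1-\ln\rho$.

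Conversely, let $\set S$ be any codebook and $M=|\set S|$. Jensen's inequality gives
\begin{align*}
D(U_{\set S}\Vert T)\ge-2\ln\sum_{x\in\set S}\sqrt{T(x)/M}.
\end{align*}
Put $y=\ln(M/\rho)$. The strings with $\imath_T\ge y$ contribute at most $\sqrt{Me^{-y}}=\sqrt\rho$ to the sum. For $j\ge0$, a string with $y-j-1\le\imath_T(x)<y-j$ has $\sqrt{T(x)/M}\le T(x)e^{-j/2}/\sqrt\rho$, so these strings contribute at most $\sqrt\rho\,e^{-j/2}$. The sum is thus below $4\sqrt\rho$, and $2\ln4<3$.

Finally, if $\E_T|\imath_T-\mu|\le w$, then $|\imath_T-\mu|\le2w$ with probability at least $1/2$. Covering this range by unit intervals gives $\rho\ge1/(8w+2)$.

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $X$ have pmf $T$, and let $n'$ be the number of positions holding $a$ or $b$. By \eqref{eq:past} and the Azuma--Hoeffding inequality, $n'\ge cn$ except with probability $e^{-cn}$.

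Draw an ordering of these $n'$ positions uniformly among those that list every $b$ before every $a$. Condition on the set of positions, the ordering, and the letters elsewhere, and assume $n'\ge cn$. The possible strings are $x^0,\dots,x^{n'}$, where $x^i$ has $b$ in the first $i$ positions of the ordering and $a$ in the others. The conditional probability $\pi(i)$ of $x^i$ is proportional to $\binom{n'}{i}T(x^i)$. By \eqref{eq:close},
\begin{align*}
\pi(i)=\mathrm{Bin}(i)\,e^{\phi(i)},\qquad|\phi(i+1)-\phi(i)|\le\eps
\end{align*}
where $\mathrm{Bin}$ is the binomial pmf with parameters $n'$ and $q_{\min}/(q_{\min}+q_{\max})$.

This binomial pmf is unimodal, and it is at least half its maximum within distance $c\sqrt{n'}$ of a mode. Choose a constant $c_3$ so small that $R=\lfloor c_3/\gamma\rfloor\le c_3\sqrt n$ does not exceed this distance. Start at any $i$ and take $R$ steps in the direction of the mode, possibly passing it. All $R+1$ indices $i'$ visited have $\mathrm{Bin}(i')\ge\mathrm{Bin}(i)/2$. Since $\eps R\le c_3$, they also have $\pi(i')\ge e^{-c_3}\pi(i)/2$. Therefore
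\begin{align*}
\pi(i)\le C\gamma\sum_{|i'-i|\le R}\pi(i').
\end{align*}
Consecutive strings differ by a flip, so at most $1+1/\delta$ indices $i$ have $y\le\imath_T(x^i)\le y+1$. For such $i$, every $i'$ in the sum has $|\imath_T(x^{i'})-y|\le1+2\Gamma R\le C_0/\gamma$. Sum over these $i$ and average over the conditioning.

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

Let $\rho$ denote the left-hand side of \eqref{eq:tree}, and put $\beta=k/16$. We may assume
\begin{align}
\rho\ge e^{-J/(32K^2)}\quad\text{and}\quad\rho\ge\frac{1024\sqrt K}{k\sqrt J}
\label{eq:assume}
\end{align}
since otherwise \eqref{eq:tree} holds. Regard $1,\dots,m$ as the leaves of a $K$-ary tree of depth $J$. A node $I$ is an interval of leaves, and its children from left to right are $I_1,\dots,I_K$. Define
\begin{align*}
g_I(x)=\frac{|\{t\in I:y\le Y_t(x)\le y+w\}|}{|I|},\qquad
F_I(x)=\frac{|\{t\in I:Y_t(x)\ge y\}|}{|I|}.
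\end{align*}
An omitted argument means $X$.

\emph{Step 1: a short list of locations.}
Call the child $I_l$ \emph{deviant} for $x$ if
\begin{align*}
g_{I_l}(x)<\tfrac14g_{I_K}(x)\quad\text{or}\quad F_{I_l}(x)>F_{I_K}(x)+\beta g_{I_K}(x).
\end{align*}
The child $I_K$ is never deviant. At each node with a deviant child, mark the rightmost deviant child and its right neighbor. Let $\set L(x)$ be the set of leaves whose path from the root has at least $J/4$ marks.

Each node has at most two marked children. For a uniform leaf, the mean of $256^{\text{marks}}$ is thus at most $(1+255\cdot2/K)^J\le2^J$. Markov's inequality gives $|\set L(x)|\le2^{-J}m$. Let $S$ be a uniform leaf, independent of everything else. By (ii) and a union bound,
\begin{align}
\Pr\big[\set G_S\text{ and }S\in\set L(X^{S,r})\text{ for some }1\le r\le k\big]\le kB\,2^{-J}.
\label{eq:list}
\end{align}

\emph{Step 2: many levels are good.}
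Let $\widetilde\Pr$ and $\widetilde\E$ be conditional on the event $y\le Y_S(X)\le y+w$, whose probability is $\rho$. Let $I^j$ be the node of depth $j$ that contains $S$. Then
\begin{align}
\widetilde\Pr[X=x,\,I^j=I]=\Pr[X=x,\,I^j=I]\;g_I(x)/\rho.
\label{eq:bias}
\end{align}
Call level $j\in\{0,\dots,J-1\}$ \emph{good} if, for $I=I^j$:
\begin{enumerate}
\item[(a)] $|g_{I_l}-g_I|\le g_I/2$ for all $l$;
\item[(b)] $I^{j+1}$ is neither $I_1$ nor $I_K$;
\item[(c)] $g_I\ge\rho/16$;
\item[(d)] $|F_{I_l}-F_I|\le\beta g_I/4$ for all $l$.
\end{enumerate}
We bound the expected number of failures under $\widetilde\Pr$.

Given $X$ and $I^j=I$, the next node is $I_l$ with probability $g_{I_l}/(Kg_I)$. The divergence of this pmf from the uniform pmf is the conditional mean of $\ln(g_{I^{j+1}}/g_{I^j})$. By Pinsker's inequality it is at least $1/(2K^2)$ if (a) fails. Since $g_{I^J}=1$ under $\widetilde\Pr$, the expected divergences sum to
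\begin{align*}
\widetilde\E\ln(1/g_{I^0})\le\ln\widetilde\E[1/g_{I^0}]\le\ln(1/\rho).
\end{align*}
So (a) fails on at most $2K^2\ln(1/\rho)\le J/16$ levels on average. If (a) holds, then (b) fails with conditional probability at most $3/K\le1/16$. By \eqref{eq:bias}, (c) fails with probability at most $1/16$ at each level.

For (d), put $\sigma_I^2=\frac1K\sum_l(F_{I_l}-F_I)^2$. Under the unconditioned measure $\Pr$, the sequence $F_{I^j}$ is a martingale in $[0,1]$, so $\sum_j\E[\sigma_{I^j}^2]\le1$. If (c) holds and (d) fails, then
\begin{align*}
\sigma_I^2\ge\frac{\beta^2g_I^2}{16K}\ge\frac{\beta^2\rho^2}{256K}\cdot\frac{g_I}{\rho}.
\end{align*}
By \eqref{eq:bias} and \eqref{eq:assume}, the expected number of such levels under $\widetilde\Pr$ is at most $256K/(\beta\rho)^2\le J/16$.

Altogether at most $J/4$ levels fail to be good on average. By Markov's inequality,
\begin{align}
\Pr[\text{at least }J/2\text{ levels are good}]\ge\rho/2.
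\label{eq:good}
\end{align}

\emph{Step 3: good levels reveal the location.}
Assume $\set G_S$ and consider a good level $j$. Write $I=I^j$ and $I^{j+1}=I_i$, so that $1<i<K$. Put $g=g_{I_K}(X)$, which is positive by (a) and (c). Conditions (a) and (d) give
\begin{align}
g_{I_l}(X)\ge g/3,\qquad|F_{I_l}(X)-F_{I_K}(X)|\le\beta g\qquad\text{for all }l.
\label{eq:regular}
\end{align}
By (i), the statistics of $I_{i+1},\dots,I_K$ are the same for $X^{S,r}$ as for $X$, so none of these children is deviant. Hence $I_i$ is marked for $X^{S,r}$ whenever $I_{i-1}$ is deviant for $X^{S,r}$.

Let $\set R$ be the set of $r\in\{1,\dots,k\}$ for which $I_{i-1}$ is not deviant. Suppose $\set R$ is nonempty, with largest element $r^*$. For each $r\in\set R$, a fraction at least $g/4$ of the leaves $t\in I_{i-1}$ have $y\le Y_t(X^{S,r})\le y+w$. By (i), no leaf is counted for two values of $r$, and each counted leaf has $Y_t(X)<y\le Y_t(X^{S,r^*})$. Using $r^*\in\set R$ and \eqref{eq:regular}, we obtain
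\begin{align*}
F_{I_K}(X)+\beta g\ \ge\ F_{I_{i-1}}(X^{S,r^*})\ \ge\ F_{I_{i-1}}(X)+\frac{|\set R|g}4\ \ge\ F_{I_K}(X)-\beta g+\frac{|\set R|g}4.
\end{align*}
Thus $|\set R|\le8\beta=k/2$, and $I^{j+1}$ is marked for at least half of the values of $r$.

If $\set G_S$ holds and at least $J/2$ levels are good, then by averaging some $r$ gives at least $J/4$ marks, i.e., $S\in\set L(X^{S,r})$. Comparing \eqref{eq:list} and \eqref{eq:good} gives $\rho/2\le\alpha+kB2^{-J}$.

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

We will use $\eta J\le1/2$ and $\eta\sqrt{\ell_0}\le C$. For $j\ge1$ write $U=\imath_{j-1}(x)+\imath_{j-1}(x')$ and $V_j=\eta|U-\mu_j|$, so that
\begin{align}
\imath_j(xx')=U+V_j+\ln Z_j.
\label{eq:info}
\end{align}

\emph{Step 1: closeness.}
Change one letter, and let $\Delta_j$ be the resulting change of $\imath_j$ on the aligned substring of length $2^j\ell_0$ that contains it. Then $\Delta_0$ is the log-ratio prescribed by $Q$, and $|\Delta_0|\le\Gamma$. By \eqref{eq:info}, $|\Delta_j-\Delta_{j-1}|\le\eta|\Delta_{j-1}|$. Hence
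\begin{align*}
|\Delta_J-\Delta_0|\le\big((1+\eta)^J-1\big)\Gamma\le2\eta J\Gamma=\eps.
\end{align*}

\emph{Step 2: tails under $P_j$.}
Under $P_{j-1}\times P_{j-1}$, any interval of length $1/\eta$ contains $U$ with probability at most $e^{1/2}Z_j$. Otherwise its midpoint would give a larger normalizing constant than $\mu_j$. Summing over such intervals on both sides of $\mu_j$ gives
\begin{align}
P_j(V_j\ge\lambda)\le2e^{1/2}\sum_{i\ge0}e^{-\lambda-i}\le6e^{-\lambda},\qquad\lambda\ge0.
\label{eq:Vtail}
\end{align}
With $\nu_j=\mu_j+\ln Z_j$, equation \eqref{eq:info} gives $\eta|\imath_j-\nu_j|\le2V_j$. For $j=0$, put $\nu_0=\ell_0H(Q)$ and use Hoeffding's inequality for independent bounded summands~\cite{hoeffding}. Thus, for all $j\ge0$,
\begin{align}
P_j(\eta|\imath_j-\nu_j|\ge\lambda)\le Ce^{-c\lambda}.
\label{eq:itail}
\end{align}
Trying $2\nu_{j-1}$ in place of $\mu_j$ and applying Jensen's inequality, we find
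\begin{align*}
1\ge Z_j\ge\exp\big(-2\eta\,\E_{P_{j-1}}|\imath_{j-1}-\nu_{j-1}|\big)\ge1/\Lambda
\end{align*}
for a constant $\Lambda\ge2$ that does not depend on $j$, $J$, or $\eps$. In particular,
\begin{align}
P_j\le\Lambda\,P_{j-1}\times P_{j-1}.
\label{eq:split}
\end{align}

\emph{Step 3: tails under $P_J$.}
Let $X$ have pmf $P_J$. A \emph{block of level $j$} is one of the $2^{J-j}$ aligned intervals of length $2^j\ell_0$. By \eqref{eq:recursion}, $P_J$ is invariant under swapping the halves of any block of positive level. So the content $X_I$ has the same pmf for all blocks $I$ of level $j$. This pmf need not be $P_j$, but we claim that every set $\set E$ satisfies
\begin{align}
\Pr[X_I\in\set E]\le C\,P_j(\set E)^c.
\label{eq:transfer}
\end{align}

Let $p=P_j(\set E)>0$, and let $\chi$ count the blocks of level $j$ whose content is in $\set E$. Consider $0\le r\le J-j$. Within a block of level $j+r$, any $q$ given blocks of level $j$ have at most $qr$ proper ancestors. Applying \eqref{eq:split} at these ancestors shows that, under $P_{j+r}$, all $q$ contents lie in $\set E$ with probability at most $(\Lambda^rp)^q$. Summing over all sets of blocks gives $\E_{P_{j+r}}[2^\chi]\le(1+\Lambda^rp)^{2^r}$.

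With $R=2^{J-j-r}$, \eqref{eq:split} also shows that $P_J$ is at most $\Lambda^R$ times the product of $R$ copies of $P_{j+r}$. Hence $\E_{P_J}[2^\chi]\le\Lambda^R(1+\Lambda^rp)^{2^{J-j}}$, and Jensen's inequality gives
\begin{align*}
\Pr[X_I\in\set E]\,\ln2\le2^{-r}\ln\Lambda+\Lambda^rp.
\end{align*}
This also holds for $r>J-j$, because the case $q=1$ gives $\Pr[X_I\in\set E]\le\Lambda^{J-j}p$. Choose $r=\lfloor\ln(1/p)/\ln(2\Lambda)\rfloor$. Then $\Lambda^rp\le2^{-r}\le2p^{\ln2/\ln(2\Lambda)}$, which proves \eqref{eq:transfer}.

\emph{Step 4: second moments.}
Let $\|\cdot\|$ be the $L^2$ norm under $P_J$. For a block $I$ of level $j$, put $\imath_I=\imath_j(X_I)$. If $j\ge1$, let $\zeta_I$ be $\imath_I$ minus the sum of the corresponding values for its two halves, i.e., $\zeta_I=V_j(X_I)+\ln Z_j$. By \eqref{eq:transfer}, the exponential tails \eqref{eq:Vtail} and \eqref{eq:itail} persist under $P_J$ with other constants. Therefore
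\begin{align*}
\|\zeta_I\|\le C,\qquad\|\imath_I-\nu_j\|\le C/\eta.
\end{align*}
For an interval $I$ inside a block of level $0$, put $\imath_I=-\sum_{t\in I}\ln Q(X_t)$. Hoeffding's inequality and \eqref{eq:transfer} likewise give $\|\imath_I-|I|H(Q)\|\le C/\eta$.

Let $h=H(P_J)/(2^J\ell_0)$ and $\xi_I=\imath_I-h|I|$. The mean $e_j$ of $\xi_I$ at level $j$ satisfies $e_J=0$ and $|e_j-2e_{j-1}|\le C$. Downward induction gives $|e_j|\le C$ for all $j$. The case $j=0$ also gives $\ell_0|h-H(Q)|\le C/\eta$. Hence
\begin{align}
\|\xi_I\|\le C/\eta
\label{eq:xi}
\end{align}
for all blocks and for all intervals inside blocks of level $0$.

Let $I,I'$ be disjoint blocks of levels $j\le j'$, and let $\hat I$ be the block of level $j'$ that contains $I$. Swaps within $\hat I$ leave $\xi_{I'}$ unchanged and permute the level-$j$ blocks of $\hat I$ transitively. Thus $\E[\xi_I\xi_{I'}]=\E[\bar\xi\,\xi_{I'}]$, where $\bar\xi$ is the average of $\xi$ over these blocks. The sum $2^{j'-j}\bar\xi$ equals $\xi_{\hat I}$ minus $2^{j'-j}-1$ terms $\zeta$. Hence $\|\bar\xi\|\le C2^{j-j'}/\eta+C$ and
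\begin{align}
|\E[\xi_I\xi_{I'}]|\le\frac{C\,2^{j-j'}}{\eta^2}+\frac C\eta.
\label{eq:cov}
\end{align}

\emph{Step 5: windows.}
Let $W$ be any interval of length $n$, and let $P_W$ be the pmf of $X_W$. Partition $W$ into the maximal blocks it contains, of which there are at most two per level, and at most two remainders inside blocks of level $0$. Let $\Pi$ be the product of the pmfs $P_j$ on these blocks and of $Q$ on the remaining letters. Then $\imath_\Pi(X_W)-hn$ is the sum of $\xi_I$ over the pieces. By \eqref{eq:xi}, \eqref{eq:cov}, and $J\le1/\eta$,
\begin{align*}
\|\imath_\Pi(X_W)-hn\|\le C\sqrt{\frac J{\eta^2}+\frac{J^2}\eta}+\frac C\eta\le\frac{CJ^{3/2}}\eps.
\end{align*}

At most $2J$ blocks of positive level meet both $W$ and its complement. Applying \eqref{eq:split} at these blocks and summing over the letters outside $W$ gives $P_W\le\Lambda^{2J}\Pi$. Moreover, $P_W\le2^J\ell_0\,\bar P_{J,n}$ because $\bar P_{J,n}$ is the average of at most $2^J\ell_0$ pmfs $P_W$. Two applications of Lemma~\ref{lem:ratio} give
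\begin{align*}
\E_{P_W}\big|\imath_{\bar P_{J,n}}-hn\big|\le\frac{CJ^{3/2}}\eps+2J\ln\Lambda+\ln(2^J\ell_0)+2\le\frac{CJ^{3/2}}\eps.
\end{align*}
Averaging over $W$ gives the same bound under $\bar P_{J,n}$. The last part of Lemma~\ref{lem:oneshot} completes the proof.

\end{document}
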